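# EXACT ASYMPTOTIC EFFICIENCY OF $L_2$ TESTS OF FIT CONSTRUCTED FROM ORTHONORMAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

Consider a test of uniformity on the $p$-dimensional torus based on the $L_2$ deviation of an orthogonal series estimate. The number of terms tends to infinity, under moment conditions that make the statistic asymptotically normal. The alternatives are arbitrary translation invariant sets of densities tending uniformly to 1, with no smoothness assumed. We find the smallest fraction of the sample with which another test, of any kind, detects every such set that the given test detects. Under a mild restriction on the frequencies involved, this efficiency is the limit of a ratio of Hilbert–Schmidt norms. It equals 1 for the Dirichlet and Fejér tests, $(2-4/\pi)^{1/2}$ for the unweighted Legendre test, and $(2/3)^{p/2}$ for the $\chi^2$ test with equal cubes, whatever the constant in the number of terms. No choice of cells gives more than $(2/3)^{1/2}$. For cells of small diameter the best value is $(16/27)^{p/4}$, up to a power of $p$. For $p=1$ we also prove a theorem of Chernoff–Savage type. If the $\chi^2$ test with equal arcs attains a given power at all translates of an alternative, then the Dirichlet and Fejér tests, with a number of harmonics suited to that alternative, attain it with fewer observations. The exact worst-case ratio of sample sizes for the Dirichlet test is about 0.961.

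*AMS subject classifications.* Primary 62G10; secondary 62G20, 42A05.

*Key words and phrases.* Asymptotic efficiency, orthonormal expansions, goodness-of-fit, chi-square test, minimax tests, additive energy.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with density $f=1+h$ on $\mathbb T^p=\mathbb R^p/\mathbb Z^p$, where $p$ is fixed. The hypothesis is $H:h=0$. For $p=1$ we identify $\mathbb T$ with $[0,1)$; any continuous simple hypothesis reduces to $H$ by the probability integral transformation. We write $\|\cdot\|$ for the $L_2$ norm in one or two variables and $|C|$ for Lebesgue measure. We put $e_\nu(x)=e^{2\pi i\nu\cdot x}$ and $h^\theta(x)=h(x+\theta)$.

Given an orthonormal system $(\phi_\nu)$, multipliers $a_\nu$ and a weight function $w$, Viollaz (1980) estimates $fw$ by $g_n=\sum_{\nu\le m}a_\nu\hat d_\nu\phi_\nu$, where $\hat d_\nu=n^{-1}\sum_j\phi_\nu(X_j)w(X_j)$. His tests reject for large values of

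$$n\int(g_n-E_0g_n)^2=\frac1n\sum_{i,j}A(X_i,X_j),\qquad A(x,y)=\sum_\nu\psi_\nu(x)\psi_\nu(y),\tag{1.1}$$

where $\psi_\nu=a_\nu(\phi_\nu w-\int\phi_\nu w)$. Pearson's statistic is the case of normalized indicators of cells.

By a *kernel* we mean any nonzero $A$ of the form (1.1) with real $\psi_\nu$, $\int\psi_\nu=0$ and $\sum\|\psi_\nu\|^2<\infty$. It is a nonnegative operator of finite trace which annihilates constants.

Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<\beta<1$. With $\Phi$ the standard normal distribution function, put

$$z=\Phi^{-1}(1-\alpha),\qquad t=z+\Phi^{-1}(\beta)>0 .$$

The test with kernel $A=A_n$ rejects when $S_n>z$, where

$$S_n=\frac1{\sqrt2\,n\|A\|}\Big\{\sum_{i\ne j}A(X_i,X_j)+\sum_ia(X_i)\Big\}.\tag{1.2}$$

The choice $a(x)=A(x,x)-\operatorname{tr}A$ gives the standardized statistic (1.1). The choice $a=0$ gives what we call its *reduced form*. Both are allowed unless we say otherwise.

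Viollaz computed the power of his tests against perturbations of a fixed shape when $m\sim Kn^\delta$, $\delta<\frac14$. He observed that the free constant $K$ can give the Pitman efficiency of one system relative to another any value in $(0,\infty)$. He concluded that such comparisons have in general no meaning, and he left as a belief that his tests compete well with the $\chi^2$ test. We remove the dependence on $K$ by judging each test on the translation invariant set of alternatives that suits it best.

DEFINITION 1.1. A *family* is a sequence $\mathcal H=(\mathcal H_n)$ of nonempty translation invariant sets of functions of integral zero, such that $\sup_{h\in\mathcal H_n}\|h\|_\infty\to0$. A sequence of tests *detects* $\mathcal H$ if its size is at most $\alpha+o(1)$ and its power is at least $\beta-o(1)$ uniformly on $\mathcal H_n$. Let $c(\mathcal H)$ be the infimum of the $c>0$ for which some sequence of tests based on $\lceil cn\rceil$ observations detects $\mathcal H$. The *efficiency* of a sequence of tests based on $n$ observations is the supremum of $c(\mathcal H)$ over the families that it detects, or 0 if there are none.

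For example, the functions of integral zero and prescribed small $L_q$ norm in a periodic Hölder ball form a family. So do the translates of a single small function. A test of efficiency less than 1 wastes a fixed fraction of the sample on every family that it detects.

Define the averaged kernel

$$\bar A(x,y)=\int A(x+\theta,y+\theta)\,d\theta=\sum_{\nu\ne0}W_\nu e_\nu(x-y),\qquad W_\nu=\langle Ae_\nu,e_\nu\rangle .\tag{1.3}$$

Here $0\le W_\nu=W_{-\nu}\le\|A\|_{op}$ and $\sum W_\nu=\operatorname{tr}A$. We call $A$ *trigonometric* if $A=\bar A$. Our main result is that, under conditions (2.1) and (3.1) below,

$$\text{efficiency}=\lim\|\bar A\|/\|A\|\tag{1.4}$$

whenever the limit exists. We evaluate (1.4) for Viollaz's three tests and bound it sharply over all partitions.

The closest earlier results are these. Bickel and Rosenblatt (1973) compared their rectangular kernel test with the $\chi^2$ test, for fixed shapes and a bandwidth equal to the cell length. The factor $2/3$ already occurs there as a ratio of variances. Ghosh and Huang (1991) optimized the kernel in the same setting. Ermakov (1990) found sharp minimax tests on ellipsoids; see also Ingster and Suslina (2003). Ermakov (1997, 2003) showed that $\chi^2$ tests and kernel tests are each asymptotically minimax on the set of alternatives defined by their own statistic. The value 1 for trigonometric kernels is essentially his result. Ermakov (2017) showed that these tests and Fourier tests share the same Besov maxisets. Those criteria do not separate the systems. To our knowledge (1.4), the bounds for arbitrary cells and the comparisons of Section 6 are new.

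Averaging over a group is the idea of the Hunt–Stein theorem. Averaging Pearson's statistic over the origin goes back to Ajne (1968) and Rao (1972). Section 6 is modeled on the rank test theorems of Hodges and Lehmann (1956) and Chernoff and Savage (1958).

Section 2 approximates the power, and Section 3 proves (1.4). Sections 4 and 5 treat the $\chi^2$ and Legendre tests. Section 6 compares the tests one alternative at a time. Section 7 discusses the results and the role of translation invariance. Two numerical inequalities are proved in the Appendix.

## 2. Approximations.

Introduce the translation invariant norm

$$[A]_n=\|A\|_{op}+n^{-1/2}\Big(\iint A^4\Big)^{1/4}+n^{-1/4}\Big(\int\Big(\int A^2\,dy\Big)^2dx\Big)^{1/4}.$$

DEFINITION 2.1. A sequence of tests (1.2) is *regular* if

$$[A]_n=o(\|A\|),\qquad \|a\|=o(n^{1/2}\|A\|).\tag{2.1}$$

For a trigonometric kernel, and for the $\chi^2$ kernel with cells of equal measure, we have $a=0$, $|A|\le\operatorname{tr}A$ and $\int A^2dy=\|A\|^2$. In these cases (2.1) holds as soon as

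$$\|A\|_{op}=o(\|A\|),\qquad \operatorname{tr}A=o(n\|A\|).\tag{2.2}$$

For $p=1$ the *Dirichlet kernel* $D_m$ has $W_\nu=1$ for $0<|\nu|\le m$ and $W_\nu=0$ otherwise. The kernel of the *Fejér test* has $W_\nu=(1-|\nu|/(m+1))_+^2$. Both tests are regular when $m\to\infty$ and $m=o(n^2)$.

We use the following case of Proposition 3.2 of de Jong (1987).

THEOREM 2.1. *Let $X_1,\dots,X_n$ be i.i.d., with a law that may depend on $n$. Let $G_{ij}=G_n(X_i,X_j)$ be symmetric, with $E(G_{12}\mid X_1)=0$ and $EG_{12}^2=1$. If $EG_{12}^4=o(n^2)$, $EG_{12}^2G_{13}^2=o(n)$ and $EG_{12}G_{23}G_{34}G_{41}\to0$, then $(\sqrt2n)^{-1}\sum_{i\ne j}G_{ij}$ tends in law to $N(0,1)$.*

Put

$$u(h)=\frac{n\langle h,Ah\rangle}{\sqrt2\|A\|},\qquad v(h)=\frac{\langle a,h\rangle}{\sqrt2\|A\|}.$$

LEMMA 2.1. *Let the tests be regular, and let $h=h_n$ satisfy $\|h\|_\infty\to0$. Then under $f=1+h$,*

$$S_n=Z_n+u(h)+v(h)+o_p(1+u(h)),\tag{2.3}$$

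*where $Z_n$ tends in law to $N(0,1)$.*

PROOF. Put $q=\langle h,Ah\rangle$ and $A^f(x,y)=A(x,y)-Ah(x)-Ah(y)+q$. This is $A$ centered under $f$ in each variable, and

$$\sum_{i\ne j}A(X_i,X_j)=n(n-1)q+2(n-1)\sum_i(Ah(X_i)-q)+\sum_{i\ne j}A^f(X_i,X_j).$$

The first term contributes $(1-1/n)u(h)$ to $S_n$. Since $f\le2$ for large $n$, the contribution of the second has mean zero and variance at most

$$4n\|Ah\|^2/\|A\|^2\le4nq\|A\|_{op}/\|A\|^2=o(u(h)).$$

The diagonal term of (1.2) has mean $v(h)$ and variance at most $\|a\|^2/(n\|A\|^2)\to0$.

For the last term, note that $\|A^f-A\|\le3\|A\|_{op}$. Hence $EA^f(X_1,X_2)^2\sim\|A\|^2$. Centering is a bounded operation in each of the three norms in $[\cdot]_n$. Therefore these norms of $A^f$, computed with respect to $f\,dx$, have sum $O([A]_n)$. This gives the first two conditions of Theorem 2.1. It also gives the third, because the expectation there is $\operatorname{tr}G_n^4\le\|G_n\|_{op}^2$. □

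The sequence $h_n$ in Lemma 2.1 is arbitrary. So if $a=0$, then uniformly over any family

$$P_h(S_n>z)=\Phi(u(h)-z)+o(1).\tag{2.4}$$

We call $u(h)$ the *shift* of the test.

LEMMA 2.2. *If a regular sequence of tests detects $\mathcal H$, then*

$$\liminf_n\ \inf_{h\in\mathcal H_n}\frac{n\langle h,\bar Ah\rangle}{\sqrt2\|A\|}\ge t.\tag{2.5}$$

PROOF. Take any $h=h_n\in\mathcal H_n$, and let $\bar u$ be the ratio in (2.5). We have $\int u(h^\theta)d\theta=\bar u$, and $\int v(h^\theta)d\theta=0$ because $\int h=0$. Given $\varepsilon>0$, we can therefore choose $\theta=\theta_n$ with

$$(1+\varepsilon)u(h^\theta)+v(h^\theta)\le(1+\varepsilon)\bar u .$$

By (2.3), $S_n\le Z_n+(1+\varepsilon)\bar u+o_p(1)$ under $1+h^\theta$. Since $h^\theta\in\mathcal H_n$, it follows that $\beta\le\liminf\Phi((1+\varepsilon)\bar u-z)$. Let $\varepsilon\to0$. □

## 3. The efficiency of a quadratic test.

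THEOREM 3.1. *Let the tests (1.2) be regular. Let $c>0$ and $c\ge\limsup\|\bar A\|/\|A\|$. Then there is one regular sequence of trigonometric tests, based on $\lceil cn\rceil$ observations, which detects every family that the given tests detect. In particular their efficiency is at most $\limsup\|\bar A\|/\|A\|$.*

PROOF. Let $D$ be the Dirichlet kernel $D_n$ in the first coordinate. Put

$$\varepsilon=([A]_n/\|A\|)^{1/2},\qquad B=\bar A+\varepsilon\|A\|\,D/\|D\| .$$

The second term only ensures regularity when $\|\bar A\|$ is very small. Both terms have nonnegative Fourier coefficients, so

$$\varepsilon\|A\|\le\|B\|\le(c+o(1))\|A\|.$$

Minkowski's inequality gives $[\bar A]_n\le[A]_n=\varepsilon^2\|A\|$. Also $[D]_n=o(\|D\|)$. Hence $[B]_n=o(\|B\|)$, and the test with kernel $B$ and $N=\lceil cn\rceil$ observations is regular. Its shift is

$$\frac{N\langle h,Bh\rangle}{\sqrt2\|B\|}\ge(1-o(1))\frac{n\langle h,\bar Ah\rangle}{\sqrt2\|A\|}.$$

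Apply (2.5) and (2.4). □

For the converse, normalize $A$ so that $\|A\|_{op}=1$. This does not change the test, and regularity then gives $\|A\|\to\infty$. Write $|\nu|=\max|\nu_i|$. We assume that there are integers $M=M_n\ge2$ such that

$$\sum_{|\nu|>M}W_\nu^2=o(\|A\|^2),\qquad \log M=O(\|A\|),\qquad \operatorname{tr}A\,\log M=o(n\|A\|).\tag{3.1}$$

In all our examples $M$ can be the square of the number of terms.

THEOREM 3.2. *Let the tests (1.2) be regular and satisfy (3.1), and let $\|\bar A\|/\|A\|\to r>0$. Then they detect a family which no sequence of tests based on $\lceil cn\rceil$ observations, $c<r$, can detect. Their efficiency is therefore exactly $r$.*

PROOF. Let $B$ be the trigonometric kernel with coefficients $W_\nu1\{|\nu|\le M\}$. Then $\|B\|\sim r\|A\|$ and $\operatorname{tr}(AB)=\|B\|^2$. Moreover $B$ satisfies (2.2). Let $h$ be the real stationary centered Gaussian process with covariance $sB$, where

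$$s=\frac{\sqrt2\,t\|A\|}{n\|B\|^2}=O\Big(\frac1{n\|A\|}\Big).$$

We first show that the given tests detect almost all of this process. Fix $\theta$ and $\varepsilon>0$.

(a) The variable $u(h^\theta)$ has the law of $\sum\mu_j\zeta_j^2$, with independent standard normal $\zeta_j$. Here

$$\sum\mu_j=\frac{ns\operatorname{tr}(AB)}{\sqrt2\|A\|}=t,\qquad 0\le\mu_j\le\frac{ns}{\sqrt2\|A\|}=\frac t{\|B\|^2}.$$

By Bernstein's exponential inequality, $P(|u(h^\theta)-t|>\varepsilon)\le2\exp(-c_\varepsilon\|A\|^2)$ for some $c_\varepsilon>0$. The same bound holds for $u^*(h)=n\langle h,Bh\rangle/(\sqrt2\|A\|)$.

(b) The variable $v(h^\theta)$ is centered normal, with variance at most $s\|a\|^2/(2\|A\|^2)=o(1/\|A\|)$.

(c) The variable $h(\theta)$ is centered normal, with variance $s\operatorname{tr}B=o(1/\log M)$.

As functions of $\theta$, the quantities $u(h^\theta)-t$, $v(h^\theta)$ and $h(\theta)$ are trigonometric polynomials of degree at most $2M$ in each variable. By Bernstein's inequality for derivatives, the supremum of the modulus of each is at most twice its maximum on a fixed grid of $O(M^p)$ points. A union bound and (3.1) show that the three suprema tend to 0 in probability.

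Hence there are $\delta_n\to0$ such that, with probability tending to 1,

$$\|h\|_\infty+|u^*(h)-t|+\sup_\theta\big(|u(h^\theta)-t|+|v(h^\theta)|\big)\le\delta_n .\tag{3.2}$$

Let $\mathcal H_n$ be the set of trigonometric polynomials of integral zero satisfying (3.2). It is translation invariant, and nonempty for large $n$. By Lemma 2.1 the given tests detect $\mathcal H$.

Now let $c<r$, $N=\lceil cn\rceil$ and $t'=ct/r<t$. Let $\pi$ be the law of $h$ conditioned on $\mathcal H_n$, and put

$$L=\int\prod_{i\le N}(1+h(X_i))\,d\pi(h).$$

Let $h'$ be an independent copy of the Gaussian process $h$. Since $Ns\to0$ and $\frac12N^2s^2\|B\|^2\to t'^2$,

$$E_0L^2=\iint(1+\langle h,h'\rangle)^Nd\pi\,d\pi\le\frac{Ee^{N\langle h,h'\rangle}}{P(\mathcal H_n)^2}=\frac{\prod_{0<|\nu|\le M}(1-N^2s^2W_\nu^2)^{-1/2}}{P(\mathcal H_n)^2}\to e^{t'^2}.\tag{3.3}$$

Let $S$ be the statistic (1.2) with kernel $B$ and $N$ observations. By (3.2) its shift tends to $t'$ uniformly on $\mathcal H_n$. So $S$ tends in law to $N(0,1)$ under $H$, and to $N(t',1)$ under the mixture with likelihood ratio $L$.

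These facts determine $L$, by a second moment argument like that of Janson (1995). Put $\ell(x)=\exp(t'x-t'^2/2)$ and let $Z$ be standard normal, so that $E\ell(Z)^2=e^{t'^2}$. For bounded continuous $G$ we have

$$E_0LG(S)\to EG(Z+t')=E\ell(Z)G(Z).$$

Together with (3.3) this gives

$$\limsup E_0(L-G(S))^2\le E(\ell(Z)-G(Z))^2 .$$

Take $G=\min(\ell,R)$ and let $R\to\infty$. It follows that $E_0(L-\kappa)_+\to E(\ell(Z)-\kappa)_+$ for every $\kappa$.

Take $\kappa=\ell(z)$. For any tests $\varphi$ of size at most $\alpha+o(1)$,

$$\inf_{h\in\mathcal H_n}E_h\varphi\le E_0\varphi L\le\kappa E_0\varphi+E_0(L-\kappa)_+\le\Phi(t'-z)+o(1).$$

Since $\Phi(t'-z)<\beta$, these tests do not detect $\mathcal H$. □

COROLLARY 3.1. *Regular trigonometric tests satisfying (3.1) have efficiency 1. This includes the Dirichlet and Fejér tests with $m\to\infty$ and $m\log^2m=o(n^2)$. Conversely, if regular tests have efficiency 1, then $\|A-\bar A\|=o(\|A\|)$ along a subsequence.*

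PROOF. The first two assertions follow from Theorem 3.2. The last follows from Theorem 3.1 and the identity $\|A-\bar A\|^2=\|A\|^2-\|\bar A\|^2$. □

## 4. The $\chi^2$ case.

Let $C_1,\dots,C_k$ be a partition of $\mathbb T^p$, depending on $n$, into measurable sets of positive measure. Pearson's statistic is (1.1) with

$$A(x,y)=\sum_j|C_j|^{-1}1_{C_j}(x)1_{C_j}(y)-1 .$$

This is a projection of rank $k-1$. We assume that $k\to\infty$ and that

$$\text{either all }|C_j|=1/k\text{ and }k=o(n^2),\qquad\text{or }\sum_j(n|C_j|)^{-1}=o(k).\tag{4.1}$$

The second condition holds, for instance, if the smallest expected count tends to infinity.

In the first case the tests are regular by (2.2). In the second put $Q=\sum|C_j|^{-1}=o(nk)$. Regularity then follows from

$$\|a\|^2\le Q,\qquad\iint(A+1)^4\le Q^2,\qquad\int\Big(\int(A+1)^2dy\Big)^2dx=Q.$$

THEOREM 4.1. *Let $k\to\infty$ and assume (4.1). Whatever the cells, the efficiency of the $\chi^2$ test is at most $(2/3)^{1/2}$. If every cell lies in a cube of side $\frac12$, it is also at most $(16/27)^{p/4}$.*

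PROOF. For a set $C$ put $g_C=1_C*1_{-C}$. Then

$$\bar A(x,y)+1=\sum_j|C_j|^{-1}g_{C_j}(x-y).\tag{4.2}$$

Suppose that $\|g_C\|^2\le\gamma|C|^3$ for all cells of measure at most $\frac12$. There is at most one other cell, and for it $\|g_C\|\le|C|$. The inequalities of Minkowski and Schwarz give

$$\|\bar A\|\le\|\bar A+1\|\le1+\gamma^{1/2}\sum_j|C_j|^{1/2}\le1+(\gamma k)^{1/2}.$$

By Theorem 3.1 the efficiency is then at most $\gamma^{1/2}$.

To obtain $\gamma=2/3$ we use the continuous form of an inequality of Pollard (1974); see Tao (2018). It states that for measurable $E,F\subset\mathbb T^p$ and $0\le s\le\min(|E|,|F|)$,

$$\int\min(1_E*1_F,s)\ge s\min(|E|+|F|-s,1).$$

Let $b=|C|\le\frac12$. Since $\int g_C=b^2$, this gives $\int(g_C-s)_+\le(b-s)^2$ for $0\le s\le b$. Since $0\le g_C\le b$,

$$\|g_C\|^2=2\int_0^b\!\int(g_C-s)_+\,dx\,ds\le\tfrac23b^3 .$$

If $C$ lies in a cube of side $\frac12$, then $g_C$ may be computed in $\mathbb R^p$, and $\|g_C\|^2=\|\hat1_C\|_4^4$. The sharp Hausdorff–Young inequality of Babenko and Beckner (Beckner (1975)) states that

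$$\|\hat F\|_4^4\le(16/27)^{p/2}\|F\|_{4/3}^4\qquad\text{on }\mathbb R^p .$$

So we may take $\gamma=(16/27)^{p/2}$. □

The next theorem shows that the first bound is attained for $p=1$, and that the second has the right exponential order. Let $\Lambda\supset\mathbb Z^p$ be a lattice with Voronoi cell $C$. For a positive integer $l$, the sets $l^{-1}(C+\lambda)$, $\lambda\in\Lambda$, divide $\mathbb T^p$ into $k=l^p/|C|$ congruent cells.

THEOREM 4.2. *If $k\to\infty$ and $k\log^2k=o(n^2)$, the $\chi^2$ test with these cells has efficiency $\gamma(C)^{1/2}$, where*

$$\gamma(C)=|C|^{-3}\int_{\mathbb R^p}g_C^2 .$$

*For cubes the efficiency is $(2/3)^{p/2}$. In every dimension there is a lattice for which it is at least $c_0p^{-5/4}(16/27)^{p/4}$, where $c_0>0$ is an absolute constant.*

PROOF. For large $l$, (4.2) gives $\|\bar A\|^2+1=k\gamma(C)$. For $\nu\neq0$ we have $W_\nu=|\hat1_C(\nu/l)|^2/|C|^2$. This tends to 0 uniformly in $|\nu|>k^2$ by the Riemann–Lebesgue lemma. Since $\sum W_\nu=k-1$, condition (3.1) holds with $M=k^2$, and Theorem 3.2 applies. For a cube,

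$$\gamma(C)=\Big(\int(1-|x|)_+^2dx\Big)^p=(2/3)^p.$$

Rogers (1959) proved that $\mathbb R^p$ has lattice coverings by equal balls with density $O(p^2)$. The covering density is continuous in the lattice. So we may take the lattice rational and, after a dilation, containing $\mathbb Z^p$.

The number $\gamma(C)$ is invariant under dilation, so we compute it with $|C|=1$. Then $C$ lies in a ball about 0 of radius $R$ and volume $O(p^2)$. By Stirling's formula, $(2\pi eR^2/p)^{p/2}=O(p^{5/2})$. For $G(x)=e^{-\pi s|x|^2}$,

$$e^{-\pi sR^2}\le\int_CG\le\|\hat1_C\|_4\|\hat G\|_{4/3},\qquad \|\hat G\|_{4/3}^4=s^{-p/2}(3/4)^{3p/2}.$$

Taking $s=p/(8\pi R^2)$ gives $\gamma(C)\ge(16/27)^{p/2}(2\pi eR^2/p)^{-p/2}$. □

## 5. The Legendre case.

From now on $p=1$. Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $Q_m$ be the projection on $\phi_0,\dots,\phi_m$. The operator $\mathcal LF=-(x(1-x)F')'$ is symmetric on $C^\infty[0,1]$, and $\mathcal L\phi_j=j(j+1)\phi_j$. Put

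$$\rho(x)=\pi^{-1}(x(1-x))^{-1/2}.$$

PROPOSITION 5.1. *Let $w\in L_2[0,1]$ be real. If $m\to\infty$ and $\nu/m\to\xi\ne0$, then*

$$\|Q_m(we_\nu)\|^2\to U(\xi)=\int w^2(x)\,1\{\rho(x)\ge2|\xi|\}\,dx .$$

PROOF. By approximation we may take $w$ smooth. For each positive integer $s$,

$$\mathcal L^s(we_\nu)=(2\pi\nu)^{2s}(x(1-x))^swe_\nu+O(|\nu|^{2s-1}).$$

Consider the measure with mass $|\langle we_\nu,\phi_j\rangle|^2$ at the point $j(j+1)/(2\pi\nu)^2$, $j\ge0$. By Parseval's relation its moments tend to those of the image of $w^2dx$ under $x\mapsto x(1-x)$. That image has compact support and no atoms. Hence the distribution functions converge uniformly. Evaluate them at $m(m+1)/(2\pi\nu)^2$. □

THEOREM 5.1. *Let $w$ be continuous on $[0,1]$ and not identically zero. Let $m\to\infty$ with $m\log m=o(n)$; for the reduced form $m=o(n)$ suffices. Then the Legendre test with weight $w$ and multipliers 1 is regular, and the square of its efficiency is*

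$$\frac{\iint w^2(x)w^2(y)\min(\rho(x),\rho(y))\,dx\,dy}{\int w^4(x)\rho(x)\,dx}.\tag{5.1}$$

*This is always less than 1. For $w=1$ it equals $2-4/\pi$.*

PROOF. Let $K(x,y)$ be the kernel of $Q_m$ and put $K(x)=K(x,x)$. The classical bounds on Legendre polynomials give $K(x)=O(m\min(m,\rho(x)))$. Therefore

$$\int K(x)^2dx=O(m^2\log m),\qquad \iint K(x,y)^4\le\iint K(x,y)^2K(x)K(y)\le\int K(x)^3dx=O(m^4).$$

The kernel $A$ is $w(x)K(x,y)w(y)$ centered in each variable. Centering changes the operator by one of rank at most 2 and bounded norm.

Szegö's theorem states that $m^{-1}\operatorname{tr}(Q_mw^2Q_m)^s\to\int w^{2s}\rho$ for continuous $w$ and $s=1,2,\dots$. See Grenander and Szegö (1958), and compare Lemma A.1 of Viollaz (1980). Hence

$$\operatorname{tr}A\sim m\int w^2\rho,\qquad\|A\|^2\sim m\int w^4\rho ,$$

and $\|A\|_{op}$ stays between two positive constants. The bounds above now give (2.1).

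For $\nu\ne0$ we have $W_\nu=\|Q_m(we_\nu)\|^2$. The functions $\xi\mapsto W_{\lfloor m\xi\rfloor}$ are uniformly bounded, and they tend to $U$ by Proposition 5.1. Their integrals $\operatorname{tr}A/m$ tend to $\int w^2\rho=\int U$. By Scheffé's lemma they converge in $L_1(\mathbb R)$, and hence in $L_2(\mathbb R)$.

This proves (3.1) with $M=m^2$. It also shows that $\|\bar A\|^2/m\to\int U^2$, which is the numerator of (5.1). Apply Theorem 3.2.

The ratio is less than 1 by Schwarz's inequality, because $\min(\rho(x),\rho(y))<(\rho(x)\rho(y))^{1/2}$ almost everywhere. For $w=1$ the denominator is 1, and the substitution $s=|2x-1|$ gives for the numerator

$$\frac2\pi\int_0^1\frac{2(1-s)}{(1-s^2)^{1/2}}\,ds=2-\frac4\pi .\qquad\square$$

## 6. Comparison at a single alternative.

The test constructed in Theorem 3.1 need not be one of the classical ones. We now ask whether the classical tests themselves improve on the $\chi^2$ test with $k$ equal arcs, when each may choose its number of terms to suit the alternative. Given functions $h_n$ of integral zero with $\|h_n\|_\infty\to0$, we say that tests *detect* $(h_n)$ if they detect the family of all translates of $h_n$.

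For $k$ equal arcs, $W_\nu=\sigma(|\nu|/k)$, where $\sigma(\xi)=(\sin\pi\xi/\pi\xi)^2$. Put $\sigma^*(\xi)=\max_{s\ge\xi}\sigma(s)$ and

$$c_D=\int_0^\infty\frac{\sigma^*(\xi)}{(2\xi)^{1/2}}\,d\xi,\qquad c_F=\frac{3\sqrt{10}}{\pi^2}=0.9612\ldots$$

Lemma A.1 shows that $0.942<c_D<0.993$. Numerical integration gives $c_D\approx0.961$.

THEOREM 6.1. *Let $k\to\infty$ and $k=o(n^2)$.*

(i) *Suppose that the $\chi^2$ test with $k$ equal arcs and $n$ observations detects $(h_n)$. Then so does the Dirichlet test with $\lceil c_Dn\rceil$ observations, for some $m\to\infty$ with $m=o(n^2)$. The same holds for the Fejér test with $\lceil c_Fn\rceil$ observations.*

(ii) *For every $c<c_D$, the assertion about the Dirichlet test is false with $c$ in place of $c_D$.*

PROOF. (i) For $\xi\ge0$, let $V(\xi)=1\{\xi\le1\}$ in the Dirichlet case and $V(\xi)=(1-\xi)_+^2$ in the Fejér case. Put $\omega^2=2\int_0^1V^2$, which is $2$ or $2/5$. There is a finite measure $\mu$ on $(0,\infty)$ with

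$$\sigma(\xi)\le\int V(\xi/s)\,d\mu(s),\qquad\mu(s,\infty)=O(s^{-2}),\qquad\omega\int s^{1/2}d\mu(s)=c,\tag{6.1}$$

where $c=c_D$ or $c=c_F$ respectively. In the Dirichlet case take $\mu=-d\sigma^*$. In the Fejér case use Lemma A.2.

For real $m>0$ put $q(m)=\sum_\nu V(|\nu|/m)|\hat h_n(\nu)|^2$. This is nondecreasing in $m$ and at most $\|h_n\|^2$. Lemma 2.2 and (6.1) give

$$\frac n{(2k)^{1/2}}\int q(sk)\,d\mu(s)\ge t-o(1).\tag{6.2}$$

Put $s_0=k^{-1/2}$ and $s_1=n^{1/2}k^{-1/4}$. The range $s>s_1$ contributes $O(\|h_n\|^2)=o(1)$ to the left side of (6.2). For $s<s_0$ we bound $q(sk)$ by $q(s_0k)$. Then

$$\int_{s\le s_1}q(sk)\,d\mu(s)\le k^{1/2}\sup_{s_0k\le m\le s_1k}\frac{q(m)}{m^{1/2}}\int\max(s,s_0)^{1/2}d\mu(s).$$

The last integral tends to $c/\omega$. After rounding upward we obtain an integer $m$ such that

$$k^{1/2}\le m\le n^{1/2}k^{3/4}+1,\qquad\frac{cn\,q(m)}{\sqrt2\,\omega m^{1/2}}\ge t-o(1).\tag{6.3}$$

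In particular $m\to\infty$ and $m=o(n^2)$. The kernel with coefficients $V(|\nu|/m)$ has norm asymptotic to $\omega m^{1/2}$. So (6.3) and (2.4) prove (i).

(ii) Choose $0=y_0<y_1<\dots<y_J$ and put $b_j=(2y_j)^{1/2}-(2y_{j-1})^{1/2}$. The sum $\sum b_j\sigma^*(y_j)$ is a lower Riemann–Stieltjes sum for $c_D$, and we can make it exceed $c$.

By the definition of $\sigma^*$ there are $\xi_j\ge y_j$ with $c'=\sum b_j\sigma(\xi_j)>c$. After increasing them slightly, we may assume that no $\xi_i+\xi_j$, and no $\xi_i-\xi_j$ with $i\ne j$, is an integer. By construction,

$$\sum_{\xi_j\le y}b_j\le(2y)^{1/2}\qquad\text{for all }y>0.\tag{6.4}$$

Put $\nu_j=\lceil k\xi_j\rceil$ and $\varepsilon_n^2=t(2k)^{1/2}/(nc')$, so that $\varepsilon_n\to0$. For a smooth real periodic function $\psi$ with $\|\psi\|=1$, let $h_n$ be

$$\varepsilon_n\psi(x)\sum_j(2b_j)^{1/2}\cos2\pi\nu_jx\tag{6.5}$$

minus its integral. We claim that the $\chi^2$ kernel $A$ satisfies

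$$\langle h_n^\theta,Ah_n^\theta\rangle=\varepsilon_n^2(c'+o(1))\qquad\text{uniformly in }\theta.\tag{6.6}$$

Since $A$ is a projection, we may approximate $\psi$ in $L_2$ and assume that it is a trigonometric polynomial. For large $k$, no two distinct frequencies of $h_n$ are then congruent modulo $k$. But $A$ commutes with translation by $1/k$, so $\langle Ae_\nu,e_{\nu'}\rangle=0$ unless $\nu\equiv\nu'$ modulo $k$. The left side of (6.6) therefore equals $\sum\sigma(|\nu|/k)|\hat h_n(\nu)|^2$, which proves the claim. By (2.4), the $\chi^2$ test detects $(h_n)$.

Now take $\psi=1$. By (6.4), $\|D_mh_n\|^2\le\varepsilon_n^2(2m/k)^{1/2}$ for every $m$. The shift of the Dirichlet test with $\lceil cn\rceil$ observations is thus at most $tc/c'+o(1)$. Since $tc/c'<t$, that test does not detect $(h_n)$. □

The Legendre test does not have this property. Its constant is $c_L=(\pi/2)^{1/2}c_D\approx1.204$, which exceeds 1 by Lemma A.1.

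THEOREM 6.2. *Let $k\asymp n^\delta$ with $0<\delta<\frac23$. Consider the reduced Legendre tests with $w=1$ and $\lceil cn\rceil$ observations, whose degree tends to infinity and is $o(n)$. If $c>c_L$, every $(h_n)$ detected by the $\chi^2$ test with $k$ equal arcs and $n$ observations is detected by one of them. If $c<c_L$, this is false.*

PROOF. The kernel of degree $l$ is the projection $P_l$ on $\phi_1,\dots,\phi_l$.

Let $c>c_L$, and choose $\eta>0$ with $c>(1+\eta)^{1/2}c_L$. Take $m$ from (6.3) in the Dirichlet case, so that

$$c_Dn\|D_mh_n\|^2/(2m^{1/2})\ge t-o(1).$$

Put $l=\lceil(1+\eta)\pi m\rceil=o(n)$ and $g=D_mh_n/\|D_mh_n\|$.

As a function of $s=2x-1$, $g$ is entire and bounded by $(2m)^{1/2}e^{\pi m|\operatorname{Im}s|}$. Apply Bernstein's approximation theorem on the ellipse with foci $\pm1$ and minor semiaxis $\sinh\tau$. It gives

$$\|g-P_lg\|\le\frac{2(2m)^{1/2}}{e^\tau-1}\exp(\pi m\sinh\tau-l\tau).$$

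Fix $\tau>0$ with $\sinh\tau<(1+\eta)\tau$. The bound is then exponentially small in $m\ge k^{1/2}$. It is therefore $o(\|D_mh_n\|)$, because $n\|D_mh_n\|^2\to\infty$. Hence

$$\|D_mh_n\|=\langle g,h_n\rangle\le\|P_lh_n\|+o(\|D_mh_n\|).$$

The shift $\lceil cn\rceil\|P_lh_n\|^2/(2l)^{1/2}$ has lower limit at least $tc/((1+\eta)^{1/2}c_L)>t$, as required.

Now let $c<c_L$. Choose $\eta\in(0,1)$ and the numbers $b_j,\xi_j$ of the preceding proof so that $c<c'((1-\eta)\pi/2)^{1/2}$. In (6.5) take $\psi$ supported where $4x(1-x)\ge1-\eta$. By (6.6) the $\chi^2$ test detects $(h_n)$.

Suppose that $i\le(1-\eta)\pi\nu$ with $\nu$ large, and put

$$F=\frac{\psi}{(2\pi\nu)^2x(1-x)-i(i+1)}.$$

On the support of $\psi$ the denominator is at least a constant times $\nu^2$. So $F$, $F'$ and $F''$ are $O(\nu^{-2})$ uniformly in $i$, and

$$(\mathcal L-i(i+1))(Fe_\nu)=\psi e_\nu+O(\nu^{-1}).$$

Taking the inner product with $\phi_i$ gives $\langle\psi e_\nu,\phi_i\rangle=O(\nu^{-1})$.

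Consequently the terms of (6.5) with $l\le(1-\eta)\pi\nu_j$ contribute $O(\varepsilon_nk^{-1/2})$ to $\|P_lh_n\|$. By (6.4), the sum of the other terms has squared norm at most

$$(1+o(1))\,\varepsilon_n^2\Big(\frac{2l}{(1-\eta)\pi k}\Big)^{1/2}.$$

Uniformly in $l\ge1$, the shift is therefore at most $(tc/c')(2/((1-\eta)\pi))^{1/2}+o(1)$. The constant here is less than $t$. □

## 7. Applications.

For $p=1$ the results are as follows, within the growth ranges stated above. Those ranges all contain Viollaz's range $m\sim Kn^\delta$, $0<\delta<\frac14$. No entry depends on $K$, $\delta$, $\alpha$ or $\beta$.

| Test | Efficiency | Worst-case sample size relative to $\chi^2$ with equal arcs |
|---|---|---|
| Dirichlet | 1 | $c_D\approx0.961$ |
| Fejér | 1 | at most $c_F<0.962$ |
| Legendre, $w=1$ | $(2-4/\pi)^{1/2}\approx0.8525$ | $c_L\approx1.204$ (reduced form) |
| $\chi^2$, equal arcs | $(2/3)^{1/2}\approx0.8165$ | |
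| $\chi^2$, any cells | at most $(2/3)^{1/2}$ | |

Viollaz's expectation is thus correct in both senses for the trigonometric tests, and only in the first sense for the unweighted Legendre test. The loss from grouping increases quickly with the dimension. For $p=10$, equal cubes have efficiency about 0.13, and no small cells reach 0.28.

The last column lets $m$ depend on the alternative. The improvement in Theorem 3.1 needs no such knowledge. For equal arcs it is obtained with the kernel

$$\bar A(x,y)=k\,(1-k\,d(x,y))_+-1,$$

where $d$ is distance on the circle. This is Pearson's statistic averaged over the origin. By Theorem 3.2, no test detects all the families that $\chi^2$ detects with a smaller fraction of the sample.

Some condition like translation invariance is necessary. For alternatives aligned with the cells, the $\chi^2$ test cannot be improved (Ermakov (1997)). However, a given alternative can be aligned with only a few values of $k$. Let $A_k$ denote the kernel for $k$ equal arcs.

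PROPOSITION 7.1. *Let $h$ be bounded with $\int h=0$, and let $0<\varepsilon\le1$. For every $K\ge2$, the inequality*

$$\sup_\theta|\langle h^\theta,A_kh^\theta\rangle-\langle h,\bar A_kh\rangle|\le\varepsilon\|h\|_\infty^2\tag{7.1}$$

*holds for all but $C\varepsilon^{-4}$ integers $k\in[K,2K]$, where $C$ is an absolute constant.*

PROOF. Let $\|h\|_\infty=1$. Put

$$G_k(x)=\Big(k\int_x^{x+1/k}h\Big)^2,\qquad R_kG(\theta)=\frac1k\sum_{j=1}^kG(\theta+j/k)-\int G .$$

The left side of (7.1) is $\|R_kG_k\|_\infty$. For $k,l\in[K,2K]$ we have $|G_l|\le1$, $|G_l'|\le8K$ and $|G_k-G_l|\le4|k-l|/K$.

Divide $[K,2K]$ into $O(1/\varepsilon)$ intervals of length at most $\varepsilon K/16$, and fix an integer $l$ in one of them. If (7.1) fails for a $k$ in that interval, then $\|R_kG_l\|_\infty>\varepsilon/2$. The function $R_kG_l$ has period $1/k$ and Lipschitz constant at most $8K$. It follows that $\|R_kG_l\|^2\ge\varepsilon^3/512$.

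On the other hand, a nonzero integer $\nu$ has at most $|\nu|/K$ divisors $k\ge K$. Therefore

$$\sum_{k\ge K}\|R_kG_l\|^2\le K^{-1}\sum_\nu|\nu|\,|\hat G_l(\nu)|^2\le\frac{\|G_l\|\,\|G_l'\|}{2\pi K}\le2 .$$

So each interval contains at most $1024\varepsilon^{-3}$ exceptional values. □

The positive results above use their hypothesis only through (2.5). Suppose that $\|h_n\|_\infty\to0$ and that the $\chi^2$ test with equal arcs attains the power $\beta$ at $h_n$ for a single origin. Suppose also that $\|h_n\|_\infty^2=O(\langle h_n,A_kh_n\rangle)$ and that $k$ is not exceptional for some sequence $\varepsilon_n\to0$. Then (2.4) and (7.1) give (2.5), and the same savings in sample size follow.

We have not treated a bounded number of terms or composite hypotheses, and we do not claim that $c_F$ is the best constant.

## APPENDIX

### On two majorants of the function $\sigma$.

LEMMA A.1. $\ 2\sqrt2/3\le c_D<2\sqrt2/3+0.05$.

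PROOF. The known integral $\int_0^\infty x^{-5/2}\sin^2x\,dx=4\sqrt\pi/3$ gives

$$\int_0^\infty\sigma(\xi)(2\xi)^{-1/2}d\xi=2\sqrt2/3 .$$

The local maxima of $\sigma$ on $[1,\infty)$ occur where $x=\pi\xi$ solves $\tan x=x$. At these points $x>4.4$ and $\sigma=(1+x^2)^{-1}<0.05$. On $[0,1]$ the function $\sigma$ decreases, and $\sigma(0.8)>0.05$.

Hence $\sigma^*=\sigma$ on $[0,0.8]$, and $0\le\sigma^*-\sigma\le\min(0.05,(\pi\xi)^{-2})$ elsewhere. Splitting the integral at $\xi=1.4$ gives

$$0\le c_D-\frac{2\sqrt2}3\le0.05\,(\sqrt{2.8}-\sqrt{1.6})+\frac{\sqrt2}{3\pi^2}(1.4)^{-3/2}<0.05 .\qquad\square$$

LEMMA A.2. *For $V(\xi)=(1-\xi)_+^2$, the measure $\mu=\pi^{-2}(7\delta_1+12s^{-3}1\{s>1\}\,ds)$ satisfies (6.1) with $c=c_F$. Here $\delta_1$ is the unit mass at 1.*

PROOF. The tail condition is clear. We have $\int s^{1/2}d\mu=15/\pi^2$, and $(2/5)^{1/2}\,15/\pi^2=c_F$. Direct integration gives

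$$\pi^2\int V(\xi/s)\,d\mu(s)=\begin{cases}\xi^{-2},&\xi\ge1,\\[2pt]13-22\xi+10\xi^2=(3.6-3\xi)^2+(\xi-0.2)^2,&\xi\le1.\end{cases}$$

So it suffices to show that $F(\xi)=\xi^{-1}\sin\pi\xi$ is at most $3.6-3\xi$ on $[0,1]$.

On $[\frac12,1]$ this follows from $\sin\pi\xi\le4\xi(1-\xi)$. Since $F(\xi)=\int_0^\pi\cos(y\xi)\,dy$, we have $F''\le0$ on $[0,\frac12]$ and $F''\le-\pi^3/6<-5$ on $[0,\frac13]$. Also $F(\frac13)<2.5981$ and $-3.082<F'(\frac13)<-3$. The tangent at $\frac13$ therefore proves the inequality on $[\frac13,\frac12]$. Finally, for $\xi=\frac13-y$ with $0\le y\le\frac13$,

$$F(\xi)\le2.5981+3.082y-2.5y^2<2.6+3y=3.6-3\xi .\qquad\square$$
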